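# The Size of a Foolish Crowd Is a Harmonic Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest excess risk of an $s$-sparse interpolator in overparameterized linear regression, for features that are uncorrelated but may be strongly dependent. Under moment conditions, we prove a lower bound whose leading term is the value of an explicit convex program. When the data matrix is well conditioned and $s$ is much larger than the sample size and the sparsity of the target, we show that this bound is attained, constant included. This sharpens a theorem of Chatterji and Long, and removes its Gaussian design and signal-to-noise assumptions. The answer depends on more than the covariance: every example has its own crowd of features to absorb its noise, and the risk is set by the harmonic mean of the crowd sizes.

## 1 Introduction

A model that fits noisy training data exactly can still predict well. This phenomenon, benign overfitting, is best understood in linear regression, where the minimum $\ell_2$-norm interpolant succeeds by dividing the noise among many parameters [BLLT20].

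Chatterji and Long [CL22] called these parameters a *foolish crowd*, and showed that the crowd has to be large. They considered $n$ Gaussian examples in $\mathbb R^p$ with covariance $\mathrm{diag}(1,\dots,1,\epsilon,\dots,\epsilon)$, a target $\theta^\star$ supported on the few coordinates of variance one, and noise of standard deviation $\sigma\gtrsim\|\theta^\star\|_2$. Their main theorem says that an interpolator with at most $s$ nonzero components has excess risk at least a constant times
$$\frac{\sigma^2 n}{s\log^2(3p/s)}.$$
They suggested that this should extend to sub-Gaussian and log-concave features.

We find the exact leading term for a broad class of distributions, with any diagonal covariance and without assuming independence or concentration of measure. Let $z$ be the standardized feature vector. Let $\psi(q)$ be the part of the variance of a standard normal variable that comes from its two-sided tail of probability $q$. We show that every $s$-sparse interpolator has excess risk at least
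$$(1-o(1))\,\sigma^2 n\ \inf\left\{\mathbb E\left[\frac1{\sum_j\psi(q_j)z_j^2}\right]:\ q\in[0,1]^p,\ \sum_j q_j\le s\right\},$$
whatever the target (Theorem 3.1). For sparse targets, well-conditioned data and $s\gg n$, some $s$-sparse interpolator attains this value (Theorem 3.2). Three consequences are:

- The bound is always at least $(1-o(1))\,\sigma^2n/(2s\log(ep/s))$.
- All log-concave distributions have the same leading term, which is the smallest possible. So do Fourier features, although they are all functions of one scalar.
- Other distributions with the same covariance, including sub-Gaussian ones, have a strictly larger leading term. For these it can pay to spend most of the sparsity budget on a vanishing fraction of the features.

The formula has a simple reading. A feature that is used with probability $q_j$ should be used when it happens to line up with the noise, and it then does the work of $\psi(q_j)$ features that are always used. It helps an example $z$ in proportion to $z_j^2$. The noise of that example is therefore shared by a crowd of size $\sum_j\psi(q_j)z_j^2$, and costs $\sigma^2$ divided by this size.

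**Additional related work.** Muthukumar et al. [MVSS20] proved lower bounds of order $\sigma^2n/p$ for all interpolators, and logarithmic lower bounds for $n$-sparse ones with whitened Gaussian or sub-Gaussian features. Ghosh and Belkin [GB23] gave a version of the first bound for general feature distributions. For isotropic Gaussian features and sparse targets, Wang, Donhauser and Yang [WDY22] showed that basis pursuit has excess risk $(1+o(1))\sigma^2/\log(p/n)$; see also [KP26]. For non-Gaussian features, [KB26, ALSS26] give upper bounds for minimum $\ell_r$-norm interpolants with $r>1$, and [BS26] shows that the Gaussian rate for basis pursuit can fail. Those results concern particular algorithms.

With Gaussian features, a union bound already removes one logarithm from the theorem of [CL22]. Our contribution is the exact formula under dependence. Weighting examples by their inverse squared norms appears in Shamir's analysis of the minimum $\ell_2$-norm interpolant [Sha22]. El Karoui [EK18] showed that elliptical features can change Gaussian risk formulas.

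## 2 Preliminaries

A *scenario* is specified as follows.

- The rows of $X\in\mathbb R^{n\times p}$ are independent copies of a vector $x$ for which $\Sigma=\mathbb E[xx^\top]$ is diagonal and invertible.
- The responses are $y=X\theta^\star+\xi$, where $\theta^\star\in\mathbb R^p$ and $\xi\sim\mathcal N(0,\sigma^2I)$ is independent of $X$, with $\sigma>0$.

The excess risk of $\theta$ is $R(\theta)=\|\Sigma^{1/2}(\theta-\theta^\star)\|_2^2$. We study
$$R_s:=\inf\{R(\theta):X\theta=y,\ \|\theta\|_0\le s\},$$
where $\inf\emptyset=\infty$. A lower bound on $R_s$ applies to every algorithm, whenever it outputs an $s$-sparse interpolator.

Put $z=\Sigma^{-1/2}x$ and $\rho=\|z\|_2^2/p$. The matrix $Z=X\Sigma^{-1/2}$ has rows $z_i$, columns $Z_j$ and entries $z_{ij}$. Inside an expectation over a single example, $z_j$ is the $j$th coordinate of $z$.

Let $g\sim\mathcal N(0,1)$. Define $\tau(u)$ by $\mathbb P(|g|>\tau(u))=u$ for $0<u<1$, and set $\tau(u)=0$ for $u\ge1$. Let
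$$\psi(q):=\mathbb E[g^2;\,|g|>\tau(q)]=\int_0^q\tau(u)^2\,du.$$
On $[0,1]$ this function is increasing and concave, with $\psi(1)=1$ and $\psi(q)\sim2q\log(1/q)$ as $q\to0$. Since $e^{t^2/2}\,\mathbb P(|g|>t)$ decreases for $t\geq 0$,
$$\tau(u)^2-\tau(au)^2\le2\log a\qquad(a\ge1).\tag{1}$$
In particular $\tau(u)^2\le2\log(1/u)$ for $u\le 1$, and $q\le\psi(q)\le2q\log(e/q)$.

Let $\mathcal Q_s=\{q\in[0,1]^p:\sum_jq_j\le s\}$, and define
$$N_q(z):=\sum_j\psi(q_j)z_j^2,\qquad V_s:=\inf_{q\in\mathcal Q_s}\mathbb E\left[\frac1{N_q(z)}\right],\qquad\Gamma_s:=p\,\psi(s/p).$$
The objective defining $V_s$ is convex in $q$. Concavity gives $\sum_j\psi(q_j)\le\Gamma_s$ on $\mathcal Q_s$. Jensen's inequality and the choice $q_j=s/p$ then give
$$\frac1{\Gamma_s}\le V_s\le\frac{\mathbb E[1/\rho]}{\Gamma_s},\qquad\text{where}\quad s\le\Gamma_s\le2s\log(ep/s).\tag{2}$$

Asymptotic statements refer to a sequence of scenarios indexed by $n$, in which everything may vary with $n$.

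**Definition 2.1.** The sequence is *regular* if, for large $n$,
$$\log(3p)\le n^{1/60},\qquad\mathbb E\|z\|_\infty^6\le n^{1/60},\qquad\mathbb E[\rho^{-2}]=O(1).$$
It is *well conditioned* if $\mathbb P(ZZ^\top\succeq(p/\Lambda)I)\to1$ for some $1\le\Lambda\le n^{1/60}$ with $\log(e\Lambda)=o(\log(p/n))$.

The exponent $1/60$ is not optimized. The condition on $\|z\|_\infty$ can be checked one coordinate at a time. It holds if the coordinates are uniformly sub-exponential and $\log p=n^{o(1)}$. It also holds if $n\le p\le n^b$ and the coordinates have bounded moments of a fixed order above $360b$.

The off-diagonal part of $ZZ^\top$ has expected squared Frobenius norm $n(n-1)p$. So the sequence is well conditioned whenever $p/n^2\to\infty$ and $\rho$ exceeds a positive constant with probability $1-o(1/n)$.

**Notation.** "With high probability" means with probability tending to one. The constants $C$ may change from line to line, and depend at most on the bound on $\mathbb E[\rho^{-2}]$. We write $Z_S$ for the columns of $Z$ indexed by $S$, and $[a]_+=\max\{a,0\}$. For a function $f$ on $\mathbb R$, we write $\|f\|_r=(\mathbb E|f(g)|^r)^{1/r}$.

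## 3 Main results

The first theorem places no restriction on $\theta^\star$ or $\sigma$.

**Theorem 3.1.** *For any regular sequence of scenarios and any $n\le s\le p$, with high probability,*
$$R_s\ \ge\ (1-o(1))\,\sigma^2nV_s\ \ge\ (1-o(1))\,\frac{\sigma^2n}{2s\log(ep/s)}.$$

Basis pursuit is a linear program whose basic solutions are $n$-sparse. In every regular sequence, such solutions therefore have excess risk at least $(1-o(1))\sigma^2/(2\log(ep/n))$.

The second theorem shows that $V_s$ is the right quantity, one distribution at a time.

**Theorem 3.2.** *Consider a regular, well-conditioned sequence with $\|\theta^\star\|_0\le k$ and $n+k+2<s\le p$. With high probability,*
$$R_s\le(1+o(1))\,\frac{s}{s-n-k-2}\,\sigma^2nV_s.$$
*In particular, if $(n+k)/s\to0$, then $R_s/(\sigma^2nV_s)\to1$ in probability.*

Some conditioning assumption is necessary. Suppose $z$ consists of all parities of $\log_2p$ random bits and $p=o(n^2)$. Then two training inputs coincide with high probability, and no interpolator exists.

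The next statement, proved in Appendix B, evaluates the formula in four cases.

**Corollary 3.3.** *Suppose that $\log p=n^{o(1)}$, $s\le p$ and $(n+\|\theta^\star\|_0)/s\to0$. Then $\Gamma_sR_s/(\sigma^2n)$ converges in probability to:*

- *(a) $1$, if $z$ is centered and log-concave;*
- *(b) $1$, if $\|z\|_\infty=O(1)$, $\|z\|_2^2=p$ and $p/n^2\to\infty$;*
- *(c) $\nu/(\nu-2)$, if $z$ is a standardized multivariate Student vector with a fixed number $\nu>6$ of degrees of freedom, and $p\ge n^2$;*
- *(d) $(3+\sqrt5)/3$, if $s=n^2$, $p=n^4$, and $z$ is a standard Gaussian vector with all but its first $n^3$ coordinates multiplied by $\sqrt A$, for one independent $A$ uniform on $\{1/4,7/4\}$.*

Case (b) includes the Fourier features $\sqrt2\cos(j\omega),\sqrt2\sin(j\omega)$, $1\le j\le p/2$, of a uniform angle $\omega$. In case (d), the limit is about $1.75$, whereas uniform $q$ gives $16/7\approx2.29$. The optimal $q$ puts about two thirds of its mass on a $1/n$ fraction of the features.

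The last result holds for every sample size and every design matrix. Let
$$L:=\sup\left\{\|X(\theta-\theta^\star)\|_2/\sqrt{R(\theta)}:\ \|\theta\|_0\le s,\ \theta\ne\theta^\star\right\}.$$

**Theorem 3.4.** *In any scenario, let $1\le s\le p$ and condition on $X$.*

*(a) If $\widehat\theta$ interpolates almost surely and $\mathbb E\|\widehat\theta\|_0\le s$, then*
$$\mathbb ER(\widehat\theta)\ge\sigma^2\inf_{q\in\mathcal Q_s}\sum_{i=1}^n\frac1{N_q(z_i)}.$$

*(b) For any $t>0$, with probability at least $1-2e^{-t}$,*
$$R_s\ge\frac{\sigma^2[n-2\sqrt{nt}]_+^2}{\left(\sqrt{\Gamma_s}\max_j\|Z_j\|_2+L\sqrt{2t}\right)^2}.$$

To compare this with [CL22], take Gaussian features and $s\ge n\ge t^2$. Use [Ver10, Corollary 5.35], a union bound and (3) below. With probability $1-O(e^{-t})$ they give $\max_j\|Z_j\|_2\le\sqrt n+O(\sqrt{\log(3p)+t})$ and $L^2=O(s\log(ep/s))$. Part (b) then yields
$$R_s\ge\left(1-O\left(n^{-1/4}+\sqrt{\log(p)/n}\right)\right)\frac{\sigma^2n}{2s\log(ep/s)}.$$
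When $\log p\gtrsim n$, the inequality $R_s\ge\|\xi\|_2^2/L^2$ gives the same rate with a smaller constant.

## 4 Proof of Theorem 3.1

Rescaling the coordinates and the responses preserves supports. In all proofs we therefore take $\Sigma=I$ and $\sigma=1$, so that interpolation means $Z(\theta-\theta^\star)=\xi$. We write $\Gamma=\Gamma_s$ and $V=V_s$.

The function $\psi$ enters through the next lemma. It says that a variable that is usually zero cannot be strongly correlated with a Gaussian.

**Lemma 4.1.** *Let $g\sim\mathcal N(0,1)$, and let $Y$ be a square-integrable variable on the same space with $\mathbb P(Y\ne0)=q$. Then $(\mathbb E[gY])^2\le\psi(q)\operatorname{Var}(Y)$.*

**Proof.** We may assume $\operatorname{Var}(Y)>0$, so that $q>0$. Let $\alpha+\beta Y$ be the best affine predictor of $g$, and let $\tau=\tau(q)$. Then
$$1-\frac{(\mathbb E[gY])^2}{\operatorname{Var}(Y)}=\mathbb E(g-\alpha-\beta Y)^2\ge\mathbb E[(g-\alpha)^2;\,Y=0]\ge\mathbb E\min\{(g-\alpha)^2,\tau^2\}-q\tau^2.$$
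Since $|g-\alpha|$ stochastically dominates $|g|$, the right side is at least $\mathbb E\min\{g^2,\tau^2\}-q\tau^2=1-\psi(q)$. ∎

This gives one lower bound on $R_s$ for each way of weighting the examples.

**Lemma 4.2.** *Fix $Z$ and $d\in[0,\infty)^n$. Let $v_j=\sum_id_i^2z_{ij}^2$ and $M=\max_{q\in\mathcal Q_s}\sum_j\psi(q_j)v_j$. With probability at least $1-2e^{-t}$ over $\xi$,*
$$\sqrt{R_s}\ge\frac{\|d\|_1-2\|d\|_2\sqrt t}{\sqrt M+\|d\|_\infty L\sqrt{2t}}.$$

**Proof.** Fix $r>0$ below the right side. It suffices to show that, with the stated probability, the compact set
$$\Theta=\{\theta:\|\theta\|_0\le s,\ \|\theta-\theta^\star\|_2\le r\}$$
contains no interpolator. We may assume that it is nonempty.

Let $D=\mathrm{diag}(d)$ and $\zeta=Z^\top D\xi$, so that $\zeta_j\sim\mathcal N(0,v_j)$. Put $F(\xi)=\max_{\theta\in\Theta}\zeta\cdot(\theta-\theta^\star)$. Let $\theta(\xi)$ be a measurable maximizer and $q_j=\mathbb P(\theta_j(\xi)\ne0)$. Then $q\in\mathcal Q_s$ and $\sum_j\operatorname{Var}(\theta_j(\xi))\le r^2$. By Lemma 4.1 and Cauchy–Schwarz,
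$$\mathbb EF=\sum_j\mathbb E[\zeta_j\theta_j(\xi)]\le\sum_j\sqrt{v_j\psi(q_j)\operatorname{Var}(\theta_j(\xi))}\le r\sqrt M.$$

The function $F$ is $r\|d\|_\infty L$-Lipschitz. By Gaussian concentration and [LM00, Lemma 1], respectively, each of
$$F(\xi)\le r\left(\sqrt M+\|d\|_\infty L\sqrt{2t}\right),\qquad\xi^\top D\xi\ge\|d\|_1-2\|d\|_2\sqrt t$$
fails with probability at most $e^{-t}$. When both hold, $F(\xi)<\xi^\top D\xi$. But every interpolator satisfies $\zeta\cdot(\theta-\theta^\star)=\xi^\top D\xi$. ∎

For the rest of this section and the next, the sequence is regular and $n\le s\le p$. We set
$$\kappa=n^{1/60},\qquad\gamma=\kappa^2/\sqrt n=\kappa^{-28}.$$
By (2), $1/\Gamma\le V\le C/\Gamma$. We will control weighted sample covariances entry by entry, which needs no independence between features.

**Lemma 4.3.** *For any deterministic measurable $w:\mathbb R^p\to[0,1]$, with high probability,*
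$$\max_{j,l}\Big|\frac1n\sum_iw(z_i)^2z_{ij}z_{il}-\mathbb E[w(z)^2z_jz_l]\Big|\le\gamma.$$

**Proof.** Symmetrization and the maximal inequality for Rademacher sums bound the expectation of the left side by
$$2\sqrt{2\log(2p^2)\,\mathbb E\|z\|_\infty^4/n}\le4\kappa/\sqrt n.$$
Now apply Markov's inequality. ∎

A crude bound on $L$ will be enough.

**Lemma 4.4.** *With high probability, $L^2\le Cn\gamma\Gamma$.*

**Proof.** Let $\theta^0$ be an $s$-sparse vector closest to $\theta^\star$. Let $e$ be the unit vector along $\theta^0-\theta^\star$, or zero if the two coincide. For $s$-sparse $\theta$, we have $\|\theta^0-\theta^\star\|_2\le\|\theta-\theta^\star\|_2$, and hence $\|\theta-\theta^0\|_2\le2\|\theta-\theta^\star\|_2$. Therefore
$$L\le2\max_{|S|\le2s}\|Z_S\|_{op}+\|Ze\|_2.\tag{3}$$
Lemma 4.3 with $w=1$ and Gershgorin's theorem give $\|Z_S\|_{op}^2\le n(1+2s\gamma)$ for all such $S$. Markov's inequality gives $\|Ze\|_2^2\le n\kappa$ with high probability. Finally, $\kappa\le s\gamma\le\Gamma\gamma$. ∎

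We would like to weight example $i$ by $1/N_q(z_i)$, but these weights are unbounded. The next lemma lets us perturb the denominator.

For $q\in\mathcal Q_s$ and $0<\eta<1$, let $q^\eta_j=(1-\eta)q_j+\eta s/p$. Then $q^\eta\in\mathcal Q_s$, and concavity gives
$$N_{q^\eta}\ge(1-\eta)N_q+\eta\Gamma\rho.\tag{4}$$

**Lemma 4.5.** *Let $q\in\mathcal Q_s$ and $0<\beta<1$, and let $Y=Y(z)\ge0$ satisfy $\mathbb EY\le\beta\Gamma$. Then*
$$\mathbb E\left[\frac1{N_q+Y}\right]\ge(1-C\beta^{1/9})V.$$

**Proof.** Put $\eta=\beta^{1/9}$ and $E=\{Y>\eta\Gamma\rho\}$. By (4),
$$(1-\eta)V\le\mathbb E\left[\frac1{N_q+\eta\Gamma\rho}\right]\le\mathbb E\left[\frac1{N_q+Y}\right]+\frac{\mathbb E[\rho^{-1};E]}{\eta\Gamma}.$$
Cauchy–Schwarz gives $\mathbb P(E)\le\mathbb E\sqrt{Y/(\eta\Gamma\rho)}\le C\sqrt{\beta/\eta}=C\eta^4$. A second application gives $\mathbb E[\rho^{-1};E]\le C\eta^2$. The last term in the display is thus at most $C\eta/\Gamma\le C\eta V$. ∎

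The weights we need come from the optimality condition of the perturbed program.

**Lemma 4.6.** *There is a function $\phi:\mathbb R^p\to[0,\kappa/\Gamma]$ such that $U:=\mathbb E\phi(z)\ge(1-o(1))V$, and $\mathbb E[\phi^2N_q]\le U$ for all $q\in\mathcal Q_s$.*

**Proof.** Let $q^*$ minimize the continuous function $\mathbb E[1/(N_q+\Gamma/\kappa)]$ over $\mathcal Q_s$, and put $\phi=1/(N_{q^*}+\Gamma/\kappa)$. Lemma 4.5 gives the bound on $U$.

For $q\in\mathcal Q_s$ and $0\le\alpha\le1$, concavity of $\psi$ and optimality of $q^*$ give
$$\mathbb E\left[\frac1{(1-\alpha)N_{q^*}+\alpha N_q+\Gamma/\kappa}\right]\ge U,$$
with equality at $\alpha=0$. Differentiating at zero, which dominated convergence permits, gives $\mathbb E[\phi^2N_q]\le\mathbb E[\phi^2N_{q^*}]\le U$. ∎

**Proof of Theorem 3.1.** Apply Lemma 4.2 with $d_i=\phi(z_i)$ and $t=\kappa$, recalling that $U\ge(1-o(1))/\Gamma$. All estimates below hold with high probability.

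For the numerator, Chebyshev's inequality gives $\|d\|_1\ge(1-o(1))nU$. Also $\|d\|_2\sqrt t\le\sqrt n\,\kappa^{3/2}/\Gamma=o(nU)$.

For the denominator, Lemma 4.3 with $w=\Gamma\phi/\kappa$ gives $v_j\le n\mathbb E[\phi^2z_j^2]+n\gamma\kappa^2/\Gamma^2$ for all $j$. By Lemma 4.6,
$$M\le nU+n\gamma\kappa^2/\Gamma=(1+o(1))nU.$$
By Lemma 4.4, $\|d\|_\infty^2L^2t\le C\kappa^3\gamma n/\Gamma=o(nU)$.

Hence $R_s\ge(1-o(1))nU\ge(1-o(1))nV$. The second inequality of the theorem follows from (2). ∎

## 5 Proof of Theorem 3.2

We threshold the weighted correlations between the features and the noise, which fits the noise approximately. We then repair the fit with a few more features, and finally thin out the support.

Choose $\bar q\in\mathcal Q_s$ with $\mathbb E[1/N_{\bar q}]\le(1+1/\kappa)V$. Let $q=\bar q^{\,\eta}$ as in (4), with $\eta=1/\kappa$, so that $q_j\ge1/p$. With $B^2=12\log(3p)\le12\kappa$, define
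$$I_j(t)=\mathbf 1\{\tau(q_j)<|t|\le B\},\qquad\mu_j=\mathbb E[g^2I_j(g)].$$
Since $\mathbb E[g^2;|g|>B]\le\sqrt3e^{-B^2/4}\le p^{-2}$, we have $(1-1/p)\psi(q_j)\le\mu_j\le\psi(q_j)$. In this section, let
$$N(z)=\sum_j\mu_jz_j^2,\qquad\phi(z)=\frac1{N(z)+\Gamma/\kappa^3}.$$
By (4), $N\ge(1-o(1))N_{\bar q}$ and $N\ge\Gamma\rho/(2\kappa)$. The second bound gives $0\le1-\phi N\le2/(\kappa^2\rho)$. Hence
$$\phi\le\kappa^3/\Gamma,\qquad\mathbb E\phi\le(1+o(1))V,\qquad\mathbb E(1-\phi N)^2\le C\kappa^{-4}.\tag{5}$$

Let $D=\mathrm{diag}(\phi(z_1),\dots,\phi(z_n))$ and $\zeta=Z^\top D\xi$. Given $Z$, the vector $\zeta$ is Gaussian with covariance $K=Z^\top D^2Z$. Put $v_j=K_{jj}$ and $g_j=\zeta_j/\sqrt{v_j}$. The proof of Lemma 5.2 shows that all $v_j$ are positive with high probability. Our approximate interpolator of the noise is the vector $u$ with
$$u_j=\zeta_jI_j(g_j).$$

To analyze $u$, we need its nonlinear part to have weakly correlated coordinates. For a function $f$, let $\tilde f(t)=f(t)-\mathbb Ef(g)-t\,\mathbb E[gf(g)]$. The following consequence of Mehler's formula is proved in Appendix A.

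**Lemma 5.1.** *Let $g,g'$ be jointly normal standard variables with correlation $r$. Let $f,h$ be bounded and vanish outside $[-B,B]$. Then*
$$|\mathbb E[\tilde f(g)\tilde h(g')]|\le r^2\|f\|_2\|h\|_2.$$
*If $|r|B^2\le1/2$, the left side is also at most $CB^4r^2\|f\|_1\|h\|_1$.*

Reweighting the examples can make some pairs of features strongly correlated. The next proof shows that there are too few such pairs to matter.

**Lemma 5.2.** *With high probability over $Z$, all bounded $f_1,\dots,f_p$ that vanish outside $[-B,B]$ satisfy*
$$\sum_{j,l}\left|\mathbb E_\xi[\tilde f_j(g_j)\tilde f_l(g_l)]\right|\le C\kappa^{20}\left(\sum_j\|f_j\|_2^2+\frac1n\Big(\sum_j\|f_j\|_1\Big)^2\right).$$

**Proof.** Let $\bar K=n\mathbb E[\phi^2zz^\top]$. By (5) and Lemma 4.3, with high probability,
$$\|\bar K\|_{op}\le n\kappa^6/\Gamma^2,\qquad\max_{j,l}|K_{jl}-\bar K_{jl}|\le n\gamma\kappa^6/\Gamma^2.$$
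Since $1/\phi\le\Gamma(\|z\|_\infty^2+1)$, Cauchy–Schwarz gives
$$1=(\mathbb Ez_j^2)^2\le\mathbb E[\phi^2z_j^2]\,\mathbb E[z_j^2/\phi^2]\le4\kappa\Gamma^2\,\mathbb E[\phi^2z_j^2].$$
For large $n$, it follows that
$$\frac n{5\kappa\Gamma^2}\le v_j\le\frac{2n\kappa^6}{\Gamma^2}\qquad\text{for all }j.\tag{6}$$

Let $r_{jl}=K_{jl}/\sqrt{v_jv_l}$ and $a_{jl}=\bar K_{jl}/\sqrt{v_jv_l}$. The preceding bounds give
$$|r_{jl}-a_{jl}|\le5\kappa^{-21},\qquad\sum_la_{jl}^2\le25\kappa^{14}.$$

**Case 1** ($|r_{jl}|\le10\kappa^{-21}$). By the second bound of Lemma 5.1, the pair contributes at most $C\kappa^{-40}\|f_j\|_1\|f_l\|_1$. Here $\kappa^{-40}=\kappa^{20}/n$.

**Case 2** ($|r_{jl}|>10\kappa^{-21}$). Now $|r_{jl}|\le2|a_{jl}|$. By the first bound of Lemma 5.1, the pair contributes at most $2a_{jl}^2(\|f_j\|_2^2+\|f_l\|_2^2)$. These terms sum to at most $100\kappa^{14}\sum_j\|f_j\|_2^2$. ∎

Three applications of this lemma control the support, the norm and the residual of $u$.

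**Lemma 5.3.** *With high probability, $\|u\|_0\le(1+o(1))s$ and $\|u\|_2^2\le(1+o(1))nV$. Moreover,*
$$\|Zu-\xi\|_2^2=O_{\mathbb P}\left(\frac n\Gamma\left(n+\frac s{\kappa^3}\right)\right).$$

**Proof.** Let
$$T=\sum_jv_j\mu_j=\sum_i\phi(z_i)^2N(z_i)\le\sum_i\phi(z_i).$$
By (5) and Chebyshev's inequality, $T\le(1+o(1))nV\le Cn/\Gamma$ with high probability. In the first three steps, we condition on a $Z$ that satisfies this bound, (6), Lemma 5.2, and Lemma 4.3 with $w=1$.

*Support.* The sum $\sum_jI_j(g_j)$ has mean at most $s$. The functions $I_j$ are even, so Lemma 5.2 bounds its variance by $C\kappa^{20}(s+s^2/n)=o(s^2)$. Chebyshev's inequality gives the first claim.

*Norm.* We have $\mathbb E_\xi\|u\|_2^2=T$. Take the even functions $f_j(t)=v_jt^2I_j(t)$. They satisfy $\sum_j\|f_j\|_1=T$. By (6) and $\Gamma\ge n$,
$$\sum_j\|f_j\|_2^2\le B^2T\max_jv_j\le C\kappa^7n/\Gamma^2.$$
So the variance of $\|u\|_2^2$ is at most $C\kappa^{27}n/\Gamma^2=o((nV)^2)$. This gives the second claim.

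*Nonlinear part of the residual.* Take $f_j(t)=\sqrt{v_j}\,tI_j(t)$, and write $u_j=\mu_j\zeta_j+\tilde u_j$, where $\tilde u_j=\tilde f_j(g_j)$. We have $\sum_j\|f_j\|_2^2=T$. Also $\|f_j\|_1\le\sqrt{v_j\mu_jq_j}$, so $(\sum_j\|f_j\|_1)^2\le sT\le Cn$. Every entry of $Z^\top Z-nI$ is at most $n\gamma$ in absolute value. Therefore
$$\mathbb E_\xi\|Z\tilde u\|_2^2\le nT+Cn\gamma\kappa^{20}(T+1)\le Cn^2/\Gamma+Cn\kappa^{-8}.$$

*Linear part of the residual.* We now average over both $Z$ and $\xi$. The $i$th entry of $Z\,\mathrm{diag}(\mu)\zeta-\xi$ is
$$\big(\phi(z_i)N(z_i)-1\big)\xi_i+\sum_{i'\ne i}\big(z_i^\top\mathrm{diag}(\mu)z_{i'}\big)\phi(z_{i'})\xi_{i'}.$$
The rows are independent and $\mathbb E[zz^\top]=I$, so its second moment equals
$$\mathbb E(1-\phi N)^2+(n-1)\,\mathbb E\Big[\phi^2\sum_j\mu_j^2z_j^2\Big].$$
By (5) and $\mu_j\le1$, this is at most $C\kappa^{-4}+n\mathbb E\phi\le C\kappa^{-4}+Cn/\Gamma$.

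Markov's inequality, applied to both parts, gives $\|Zu-\xi\|_2^2=O_{\mathbb P}(n^2/\Gamma+n\kappa^{-4})$. The last claim follows because $\Gamma\le2s\kappa$. ∎

To remove the residual, we use a column selection theorem of Avron and Boutsidis [AB13]. It rests on the dual-set sparsification lemma of [BDM14].

**Lemma 5.4** ([AB13]). *If $Z\in\mathbb R^{n\times p}$ has rank $n$ and $n<m\le p$, there is a set $J$ of at most $m$ columns such that*
$$\lambda_{\min}(Z_JZ_J^\top)\ge\frac{(1-\sqrt{n/m})^2}{(1+\sqrt{p/m})^2}\,\lambda_{\min}(ZZ^\top).$$

For $m\ge4n$, the fraction is at least $m/(16p)$.

**Lemma 5.5.** *Suppose that the sequence is well conditioned and $s/(\Lambda n)\to\infty$. With high probability, there is a $u'$ with*
$$Zu'=\xi,\qquad\|u'\|_0\le(1+o(1))s,\qquad\|u'\|_2^2\le(1+o(1))nV_s.$$

**Proof.** Since $\Lambda\le\kappa$, we have $\Lambda(n+s/\kappa^3)=o(s)$. Choose integers $m=o(s)$ with $\Lambda(n+s/\kappa^3)=o(m)$. With high probability, Lemma 5.4 supplies a set $J$ with $|J|\le m$ and $Z_JZ_J^\top\succeq\frac m{16\Lambda}I$.

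Let $\Delta$ be the shortest vector supported on $J$ with $Z\Delta=\xi-Zu$. By Lemma 5.3,
$$\|\Delta\|_2^2\le16\Lambda\|Zu-\xi\|_2^2/m=o_{\mathbb P}(n/\Gamma)=o_{\mathbb P}(nV).$$
Take $u'=u+\Delta$. ∎

To reach smaller values of $s$, we trade support size for norm. The proof is the usual Carathéodory-type rounding to a vertex of a polytope.

**Lemma 5.6.** *If $Zu'=\xi$ and $b>0$, there is a $u''$ with*
$$Zu''=\xi,\qquad\|u''\|_0\le b+n+2,\qquad\|u''\|_2^2\le\max\{1,\|u'\|_0/b\}\,\|u'\|_2^2.$$

**Proof.** Let $S$ be the support of $u'$. If $|S|\le b$, take $u''=u'$. Otherwise, put $\alpha=b/|S|$ and consider the polytope of $w\in[0,1]^S$ with
$$\sum_jw_ju'_jZ_j=\alpha\xi,\qquad\sum_jw_j=b,\qquad\sum_jw_j(u'_j)^2=\alpha\|u'\|_2^2.$$
It contains $(\alpha,\dots,\alpha)$, so it has a vertex $w$. There are $n+2$ equations, so at most $n+2$ coordinates of $w$ lie in $(0,1)$. At most $b$ coordinates equal one. Since $w_j^2\le w_j$, the vector with entries $u''_j=w_ju'_j/\alpha$ has the stated properties. ∎

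**Proof of Theorem 3.2.** Let $A=\lceil\Lambda\log(p/n)\rceil$, $s'=\max\{s,An\}$ and $a=s'/s\le A$. Then $s'/(\Lambda n)\to\infty$ and $\log A=o(\log(p/n))$. In particular, $s'\le p$ for large $n$. We claim that
$$s'V_{s'}\le(1+o(1))\,sV_s.\tag{7}$$

This is trivial if $a=1$. Otherwise $s'=An$, so $\Gamma_{s'}=(2+o(1))s'\log(p/n)$. Given any $q\in\mathcal Q_s$, define $q'\in\mathcal Q_{s'}$ by $q'_j=\min\{1,aq_j\}$. By (1),
$$0\le a\psi(q_j)-\psi(q'_j)=a\int_0^{q_j}\big(\tau(t)^2-\tau(at)^2\big)\,dt\le2aq_j\log a.$$
Thus $Y=aN_q-N_{q'}$ is nonnegative, and $\mathbb EY\le2s'\log A=o(\Gamma_{s'})$. Lemma 4.5 at level $s'$ gives $\mathbb E[1/(aN_q)]\ge(1-o(1))V_{s'}$, uniformly in $q$. Taking the infimum over $q$ proves (7).

Now apply Lemma 5.5 at level $s'$, and then Lemma 5.6 with $b=s-n-k-2$. The vector $\theta=\theta^\star+u''$ is an $s$-sparse interpolator. By (7),
$$R(\theta)=\|u''\|_2^2\le(1+o(1))\frac{s'}b\,nV_{s'}\le(1+o(1))\frac sb\,nV_s.$$
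Combining this with Theorem 3.1 gives the convergence statement. ∎

## 6 Proof of Theorem 3.4

Lemmas 4.1 and 4.2 do not use regularity. Part (b) is Lemma 4.2 with $d=(1,\dots,1)$, for which $M\le\Gamma_s\max_j\|Z_j\|_2^2$.

For part (a), we may assume $\mathbb ER(\widehat\theta)<\infty$. Put $q_j=\mathbb P(\widehat\theta_j\ne0)$, so that $q\in\mathcal Q_s$, and put $b_j=\mathbb E[\widehat\theta_j\xi]\in\mathbb R^n$. Lemma 4.1, applied to the component of $\xi$ along $b_j$, gives $\|b_j\|_2^2\le\psi(q_j)\operatorname{Var}(\widehat\theta_j)$.

Multiplying $z_i\cdot(\widehat\theta-\theta^\star)=\xi_i$ by $\xi_i$ and taking expectations gives $\sum_jz_{ij}b_{ji}=1$. Applying Cauchy–Schwarz for each $i$ and summing,
$$\sum_i\frac1{N_q(z_i)}\le\sum_i\sum_{j:q_j>0}\frac{b_{ji}^2}{\psi(q_j)}\le\sum_j\operatorname{Var}(\widehat\theta_j)\le\mathbb ER(\widehat\theta).\qquad∎$$

## 7 Discussion

For uncorrelated features, the price of sparse interpolation is determined by the joint distribution of the squared features. Gaussian features are asymptotically a best case. Dependence is costly only when the length of the standardized feature vector varies between examples, so that some examples have smaller crowds than others.

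The interpolator of Theorem 3.2 uses $\theta^\star$ and the distribution of $x$. It shows that the lower bound cannot be raised, but it is not a guarantee for a learner that lacks this information. When $s$ is of order $n$, our two bounds differ by the factor $s/(s-n-k-2)$, and we have no upper bound for $s\le n+k+2$. We do not know whether $\sigma^2nV_s$ is attained in this range for every distribution that we allow.

Two further questions concern non-Gaussian noise and correlated features. The proof of Theorem 3.4(a) treats $X$ as fixed and bounds the expectation of $\sum_j\Sigma_{jj}(\widehat\theta_j-\theta_j^\star)^2$. It therefore extends to correlated features, standardized one coordinate at a time, with an extra factor equal to the smallest eigenvalue of the correlation matrix. An exact formula in that setting would have to account for groups of features that absorb noise together.

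## References

[AB13] H. Avron and C. Boutsidis. Faster subset selection for matrices and applications. *SIAM J. Matrix Anal. Appl.*, 2013.

[ALPT11] R. Adamczak, A. Litvak, A. Pajor and N. Tomczak-Jaegermann. Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling. *Constr. Approx.*, 2011.

[ALSS26] R. Adamczak, G. Lecué, Z. Shang and M. Strzelecka. Benign overfitting property of the minimum $\ell_q$-norm interpolant estimator in regression problem via feature space decomposition. arXiv:2610.24350.

[BDM14] C. Boutsidis, P. Drineas and M. Magdon-Ismail. Near-optimal column-based matrix reconstruction. *SIAM J. Comput.*, 2014.

[BLLT20] P. Bartlett, P. Long, G. Lugosi and A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.

[BS26] D. Barzilai and O. Shamir. Benign overfitting for general norms and distributions. arXiv:2609.33675.

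[CL22] N. Chatterji and P. Long. Foolish crowds support benign overfitting. *JMLR*, 2022. arXiv:2110.02914.

[EK18] N. El Karoui. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probab. Theory Related Fields*, 2018.

[GB23] N. Ghosh and M. Belkin. A universal trade-off between the model size, test loss, and training loss of linear predictors. *SIAM J. Math. Data Sci.*, 2023.

[GM11] O. Guédon and E. Milman. Interpolating thin-shell and sharp large-deviation estimates for isotropic log-concave measures. *Geom. Funct. Anal.*, 2011.

[KB26] G. Kur and P. Bizeul. Minimum norm interpolation via the local theory of Banach spaces: the role of 2-uniform convexity. arXiv:2603.28956.

[KP26] G. Kur and R. Pathak. Minimum norm interpolation via the local theory of Banach spaces: the role of Gaussianity. arXiv:2607.07694.

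[LM00] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.

[MVSS20] V. Muthukumar, K. Vodrahalli, V. Subramanian and A. Sahai. Harmless interpolation of noisy data in regression. *IEEE J. Sel. Areas Inf. Theory*, 2020.

[Pao12] G. Paouris. Small ball probability estimates for log-concave measures. *Trans. Amer. Math. Soc.*, 2012.

[Sha22] O. Shamir. The implicit bias of benign overfitting. *COLT*, 2022.

[Ver10] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

[WDY22] G. Wang, K. Donhauser and F. Yang. Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. *AISTATS*, 2022.

## Appendix A: Proof of Lemma 5.1

Let $\hat f_m,\hat h_m$ be the coefficients of $f,h$ in the orthonormal Hermite basis. By Mehler's formula,
$$\mathbb E[\tilde f(g)\tilde h(g')]=\sum_{m\ge2}r^m\hat f_m\hat h_m.$$
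Cauchy–Schwarz gives the first bound.

For $|r|<1$, the same sum equals
$$\mathbb E\big[f(G)h(G')\big(\Phi(G,G')-1-rGG'\big)\big].$$
Here $G,G'$ are independent standard normal variables, and
$$\Phi(a,b)=\frac1{\sqrt{1-r^2}}\exp\left(\frac{2rab-r^2(a^2+b^2)}{2(1-r^2)}\right)$$
is the density of $(g,g')$ relative to $(G,G')$.

Suppose that $|a|,|b|\le B$ and $|r|B^2\le1/2$, and recall that $B\ge1$. Then $\log\Phi(a,b)=rab+O(r^2B^2)$, which is bounded by an absolute constant. Hence $\Phi(a,b)=1+rab+O(r^2B^4)$, and the second bound follows. ∎

## Appendix B: Proof of Corollary 3.3

By Theorem 3.2, it suffices to verify Definition 2.1 and find the limit of $\Gamma_sV_s$. In each case $\mathbb E\|z\|_\infty^6=O(\log^6p)$ and $p/n\to\infty$.

**(a)** Isotropic log-concave vectors have uniformly sub-exponential marginals. They also have the following properties.

- For large $p$, $\mathbb E[\rho^{-2}]=O(1)$ [Pao12].
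- For each fixed $t>0$, $\mathbb P(|\rho-1|>t)\le Ce^{-c_t\sqrt p}$ with $c_t>0$ [GM11].
- As $n\to\infty$ with $n/p\to0$, $\|ZZ^\top/p-I\|_{op}\to0$ in probability. This is the restricted isometry bound of [ALPT11], combined with the preceding estimate.

So the sequence is regular and well conditioned. The first two properties give $\mathbb E[1/\rho]\to1$, and (2) gives the limit.

**(b)** Here $\rho=1$, so $V_s=1/\Gamma_s$ by (2). The sequence is well conditioned by the remark after Definition 2.1.

**(c)** Write $z=\sqrt{(\nu-2)/\chi}\;G$, with independent $\chi\sim\chi^2_\nu$ and $G\sim\mathcal N(0,I_p)$. Then $\mathbb E[\rho^{-2}]=O(1)$ and $\mathbb E[1/\rho]\to\nu/(\nu-2)$.

With high probability, the largest of $n$ copies of $\chi$ is $O(\log n)$, and an $n\times p$ standard Gaussian matrix has least singular value at least $\sqrt p/2$. We may therefore take $\Lambda=O(\log n)$. By convexity and permutation symmetry, uniform $q$ is optimal, so $\Gamma_sV_s=\mathbb E[1/\rho]$.

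**(d)** The last $p-n^3$ columns form a Gaussian matrix whose rows are scaled by factors of at least $1/2$. This gives $\mathbb E[\rho^{-2}]=O(1)$ and allows $\Lambda=O(1)$.

By convexity, symmetry and monotonicity, we may take $q$ constant on each block, with total masses $\alpha s$ and $(1-\alpha)s$. Then
$$N_q/\Gamma_s=a_1(\alpha)\chi_1+a_2(\alpha)A\chi_2.$$
Here $\chi_1,\chi_2$ are chi-squared variables divided by their degrees of freedom, and they are independent of $A$. Both $\mathbb E[1/\min\{\chi_1,\chi_2\}]$ and $\mathbb E[1/\max\{\chi_1,\chi_2\}]$ tend to one.

Since $\psi(q)\sim2q\log(1/q)$, we have $a_1(\alpha)\to\alpha/2$ and $a_2(\alpha)\to1-\alpha$. The convergence is uniform because these functions are monotone and their limits are continuous. Hence
$$\Gamma_sV_s\to\min_{0\le\alpha\le1}\left(\frac2{1+\alpha}+\frac2{7-5\alpha}\right)=\frac{3+\sqrt5}3,$$
and the minimum is attained at $\alpha=(7-\sqrt5)/(5+\sqrt5)\approx0.66$. ∎
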